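\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Global observability analysis of self-limited polynomial growth models from their equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The biomass of a growing population usually has to be inferred from an indirect signal, such as the heat it releases. Whether this signal determines the state is a global question, whereas the usual rank tests are local. This paper shows that, for a large class of nonlinear systems, finitely many linear tests answer the global question. We consider polynomial systems in which the equation of each state is dominated, in a weighted degree, by a pure power of that state, with a negative coefficient if the power is one. For every polynomial output, such a system is differentially observable on the whole complex state space if and only if the output separates its finitely many complex equilibria and the linearization at each of them satisfies Kalman's rank condition. On the real state space the test is sufficient. No stability, weak coupling or genericity is assumed. The proof shows that every nonempty invariant algebraic set contains an equilibrium. For generic parameters, the test extends to couplings of the same degree as the dominant terms. It yields graph criteria for the global observability of self-limited networks with generic inflow and loss rates, and of generic Lotka--Volterra communities with self-interaction.
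\end{abstract}

\section{Introduction}

In the farming of \emph{Hermetia illucens} larvae, the variable to be controlled is the biomass, while the available sensors measure temperatures and gas concentrations \cite{Padmanabha}. Ecological communities and reaction networks pose the same difficulty, with many hidden states behind each sensor. Before designing an observer, one has to know whether two different states can produce the same measurements.

For linear systems, Kalman's rank condition settles this \cite{Kalman}. Its nonlinear version \cite{HK} only excludes indistinguishable states that are close to each other. Global results have been obtained by computations adapted to the model at hand, for example for induction motors \cite{Ibarra} and reaction systems \cite{MD}. Tafat, Moreno and Streif \cite{TMS} did this for a larval growth model with one hidden state, under an inequality on the parameters. They point out that the size of the neighborhood in the local theory is unknown and that no standard global method is available.

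Three kinds of general results exist. First, for polynomial systems, global observability can be decided by computing Lie derivatives until a chain of ideals in twice as many variables stabilizes \cite{Inouye,KO,GR}. This is an algorithm, and it does not identify the features of a model responsible for the answer. Second, a generic smooth output gives global observability \cite{Aey81,Takens}, but this says nothing about a given sensor. Third, and closest to the present work, conditions on the limit sets suffice when the long-term behavior is known. Aeyels \cite{Aey82} treats Morse--Smale systems through their equilibria and closed orbits. Chaves and Sontag \cite{CS} reduce detectability of a class of convergent reaction networks to separation of equilibria. Both follow each trajectory to its limit, so neither applies when the dynamics is unknown or chaotic.

In this work we show that, for \emph{self-limited} polynomial systems, the equilibria suffice whatever the trajectories do, provided that complex equilibria are included. If the output separates them and Kalman's condition holds at each, then the system is globally differentially observable. Over $\CC$ the converse is also true (Theorem~\ref{thm:main}). The reason is that indistinguishable pairs form an invariant algebraic set, and every component of such a set passes through an equilibrium (Proposition~\ref{prp:fixed}). For generic parameters, the test remains valid when the couplings have the same degree as the self-limitation (Theorem~\ref{thm:generic}).

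The test also bears on sensor placement. In a network, every state must have a path to a sensor. For linear systems with free self-loops this is generically sufficient \cite{Lin}. Liu, Slotine and Barab\'asi \cite{LSB} proposed it as a criterion for nonlinear networks, on the evidence of local tests. Related results let the nonlinear functions themselves vary \cite{Joly,AAM}. We prove the criterion globally, at all states, for any fixed self-limited dynamics and polynomial output, with only the inflow and loss rates generic (Theorem~\ref{thm:graph}). We also prove it on the positive orthant for generic Lotka--Volterra communities with self-interaction (Theorem~\ref{thm:LV}).

The proof of Proposition~\ref{prp:fixed} uses Bott's localization argument \cite{Bott}, written with the operator of Carrell and Lieberman \cite{CL} and cutoff forms of the type in \cite{Andersson}. Singular points are a familiar tool for studying invariant varieties in projective space \cite{Soares,CP} and algebraic relations among solutions of generic systems \cite{Jaoui}. Projective arguments, however, may place the singular point at infinity, where it says nothing about the output. The new step is a sign argument, after a rescaling that mimics Gr\"obner degeneration, which forces a finite equilibrium.

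Section~\ref{sec:model} introduces the models. Section~\ref{sec:obs} contains the observability results and their proofs, and Section~\ref{sec:concl} concludes.

\section{Self-limited growth models}
\label{sec:model}

We consider systems with known parameters,
\begin{equation}
\dot x=f(x),\qquad y=h(x),
\label{eq:sys}
\end{equation}
where $f:\CC^n\to\CC^n$ and $h:\CC^n\to\CC^{n_y}$ are polynomial. In applications the coefficients are real and the physical states lie in $\RR^n$. An \emph{equilibrium} is a zero of $f$ in $\CC^n$.

\subsection{The model class}

Fix integers $d_i\ge1$ and real weights $w_i>0$, $i=1,\dots,n$. The weight of a monomial $x^\alpha$ is $\langle w,\alpha\rangle$. Let $\mathcal P(d,w)$ be the finite-dimensional space of vector fields whose $i$th component contains only monomials of weight at most $d_iw_i$.

\begin{dfn}[Self-limited system]
The field $f$ is self-limited, of type $(d,w)$, if
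\begin{equation}
f_i(x)=a_ix_i^{d_i}+\ell_i(x),\qquad a_i\neq0,
\label{eq:SL}
\end{equation}
where every monomial of $\ell_i$ has weight less than $d_iw_i$, and $a_i$ is real and negative whenever $d_i=1$.
\end{dfn}

The coefficients of $\ell_i$ are unrestricted. Repeatedly replacing $x_i^{d_i}$ by $-\ell_i/a_i$ shows that the monomials with all $\alpha_i<d_i$ span $\CC[x]/(f_1,\dots,f_n)$. Hence there are at most $d_1\cdots d_n$ equilibria. Two independent copies of a self-limited system, written $f\times f$, again form a self-limited system.

\subsection{Insect production units}

In the model of \cite{TMS}, the dry biomass $x$ and the temperature of the growing medium obey
\begin{equation}
\begin{split}
\dot x&=r_T(T_{\rm med})f(x),\\
\dot T_{\rm med}&=r_T(T_{\rm med})h(x)+\psi(t).
\end{split}
\label{eq:farm}
\end{equation}
Here $r_T>0$ is a known rate, $T_{\rm med}$ is measured, and $\psi$ is a known combination of measured temperatures. With positive parameters $k_j$, the growth and heat laws are
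\begin{equation}
\begin{split}
f(x)&=\big(k_1(1-x/k_2)-k_3\big)x,\\
h(x)&=\big(k_6(1-x/k_2)+k_7\big)x.
\end{split}
\label{eq:larva}
\end{equation}
The measurements determine both $h(x(t))$ and the new time $s=\int r_T\,\dd t$, in which $\dd x/\dd s=f(x)$. Observability of \eqref{eq:sys} therefore implies observability of \eqref{eq:farm} for every heating and ventilation input.

Several units that exchange larvae, as in \cite{TMS2}, lead at constant environmental conditions to
\begin{equation}
f_i(x)=-\mu_ix_i^2+\textstyle\sum_jM_{ij}x_j,\qquad \mu_i>0.
\label{eq:units}
\end{equation}
This field is self-limited for every matrix $M$.

\subsection{Further models: synthesis}

Self-limitation does not restrict the complexity of the dynamics. Any polynomial field becomes self-limited when terms $-\mu x_i^{d_i}$ of a common, sufficiently high degree are added, however small $\mu>0$ is. The Hindmarsh--Rose neuron \cite{HR}, which has chaotic regimes, has the form
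\begin{align*}
\dot x_1&=-x_1^3+3x_1^2+x_2-x_3+\theta_1,\\
\dot x_2&=-x_2+1-5x_1^2,\\
\dot x_3&=-\mu x_3+\theta_2x_1+\theta_3,\qquad\mu>0.
\end{align*}
It is self-limited, and so is any network of such neurons coupled linearly through the voltages $x_1$. Table~\ref{tab} collects the examples. Its last two families lie in $\mathcal P(d,w)$ and become self-limited when the interactions are switched off.

\begin{table}[h]
\centering
\begin{tabular}{||p{4.2cm}|c|c||}
\hline
Model & $d$ & $w$\\
\hline\hline
Production units \eqref{eq:larva}, \eqref{eq:units} & all $2$ & all $1$\\
Hindmarsh--Rose, per neuron & $(3,1,1)$ & $(2,5,5)$\\
\hline
Bimolecular mass action including all reactions $2X_i\to\emptyset$ & all $2$ & all $1$\\
Lotka--Volterra with self-interaction & all $2$ & all $1$\\
\hline
\end{tabular}
\caption{Exponents and weights of the examples.}
\label{tab}
\end{table}

\section{Observability analysis}
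\label{sec:obs}

Let $H_m=(h,L_fh,\dots,L_f^{m-1}h)$, where $L_f$ denotes the Lie derivative.

\begin{dfn}[Observability]
Two states $x,z$ are indistinguishable if $H_m(x)=H_m(z)$ for all $m$. The system is observable on $\mathcal X\subset\CC^n$ if no two distinct points of $\mathcal X$ are indistinguishable.
\end{dfn}

The outputs are analytic in time, so this is instantaneous observability: distinct states are told apart on every time interval, however short.

\begin{dfn}[Differential observability]
The system is differentially observable on $\mathcal X$ if, for some $m$, the map $H_m$ is injective on $\mathcal X$ and $DH_m$ has rank $n$ at every point of $\mathcal X$.
\end{dfn}

This is the definition stated in \cite{TMS}. It is also called strong differential observability, and it yields high-gain observers on compact sets \cite{GK}. A property holds for \emph{generic} parameters if it holds outside the zero set of a nonzero polynomial. The real exceptions then lie in a closed set of measure zero.

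The test consists of two conditions.
\begin{itemize}
\item[(E1)] Distinct equilibria have distinct outputs.
\item[(E2)] At every equilibrium $p$, with $A_p=Df(p)$ and $C_p=Dh(p)$, the matrix with block rows $C_p,C_pA_p,\dots,C_pA_p^{n-1}$ has rank $n$.
\end{itemize}

\begin{thm}
\label{thm:main}
Let $f$ be self-limited and $h$ polynomial.
\begin{itemize}
\item[(a)] System \eqref{eq:sys} is observable on $\CC^n$ if and only if (E1) holds and it is observable on some complex neighborhood of each equilibrium.
\item[(b)] It is differentially observable on $\CC^n$ if and only if (E1) and (E2) hold.
\end{itemize}
In particular, for real systems, (E1) and (E2) imply differential observability on $\RR^n$.
\end{thm}

The proof occupies the next two subsections. We use the following standard facts, see \cite{Heintz} for (F2) and (F5) and \cite{Chirka} for the others.
\begin{itemize}
\item[(F1)] An irreducible algebraic subset of $\CC^n$ of positive dimension is path connected and unbounded. Its proper algebraic subsets are nowhere dense in it.
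\item[(F2)] The degrees of the irreducible components of an intersection sum to at most the product of the degrees (B\'ezout). If $V$ is irreducible, of dimension $k$ and degree at most $\delta$, then any $k+1$ coordinates satisfy on $V$ a nonzero polynomial relation of degree at most $\delta$.
\item[(F3)] If $V$ is a closed analytic subset of pure dimension $k$ of an open set, then $\int_V\dd\beta=0$ for every smooth compactly supported $(2k-1)$-form $\beta$ (Lelong). Integrals are taken over the regular part of $V$.
\item[(F4)] A proper projection of a nonempty analytic set of pure dimension $k$ to a connected open subset of $\CC^k$ is a finite branched covering.
\item[(F5)] A subset of $\CC^s$ defined by polynomial equations, Boolean operations and quantifiers is constructible (Chevalley). If it misses a nonempty Euclidean open set, it lies in an algebraic hypersurface.
\end{itemize}

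\subsection{Reduction to invariant sets}

Let $\varphi_t$ be the local flow of $f$, with complex time $t$. An algebraic set $V$ is \emph{invariant} if $\varphi_t(x)\in V$ for every $x\in V$ and all small $t$. Define
\begin{align*}
\mathcal I&=\{(x,z):H_m(x)=H_m(z)\text{ for all }m\},\\
\mathcal R&=\{x:\operatorname{rank}DH_m(x)<n\text{ for all }m\}.
\end{align*}
These sets are algebraic. By Hilbert's basis theorem, one sufficiently large $m$ defines both.

\begin{lem}
\label{lem:inv}
The irreducible components of $\mathcal I$ are invariant under $f\times f$, and those of $\mathcal R$ are invariant under $f$.
\end{lem}

\begin{proof}
By Taylor's formula, $(x,z)\in\mathcal I$ means that $h(\varphi_t(x))=h(\varphi_t(z))$ for all small $t$. Likewise, $x\in\mathcal R$ means that some $v\ne0$ satisfies $D(h\circ\varphi_t)(x)v=0$ for all small $t$. Both properties are preserved by $\varphi_s$, with $v$ replaced by $D\varphi_s(x)v$. So $\mathcal I$ and $\mathcal R$ are invariant.

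Let $W$ be a component of an invariant set. A point of $W$ that lies on no other component stays in $W$ for small times, and such points are dense in $W$. The Lie derivative therefore maps the ideal of $W$ into itself. By Taylor's formula, $W$ is invariant.
\end{proof}

\begin{lem}
\label{lem:red}
Let $\mathcal X\subset\CC^n$ and let $E$ be a set of equilibria on which $h$ is injective. Assume that every component of $\mathcal I$ meeting $\mathcal X\times\mathcal X$ meets $E\times E$, and that every component of $\mathcal R$ meeting $\mathcal X$ meets $E$. If the system is observable on a neighborhood of each point of $E$, it is observable on $\mathcal X$. If Kalman's condition holds at each point of $E$, it is differentially observable on $\mathcal X$.
\end{lem}

\begin{proof}
Suppose that two distinct points of $\mathcal X$ are indistinguishable, and let $W$ be a component of $\mathcal I$ containing this pair. It contains some $(p,q)\in E\times E$. Then $h(p)=h(q)$, so $p=q$. By (F1), the points of $W$ off the diagonal are dense in $W$. They accumulate at $(p,p)$, which contradicts observability near $p$.

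At an equilibrium, $D(L_f^jh)(p)=C_pA_p^j$. Kalman's condition thus makes $H_n$ injective near $p$, so the first part applies. It also gives $E\cap\mathcal R=\emptyset$, and hence $\mathcal X\cap\mathcal R=\emptyset$.
\end{proof}

The main step is the following result. Theorem~\ref{thm:main} needs only the case $f=f^0$, which says that \emph{every nonempty invariant algebraic set of a self-limited system contains an equilibrium}. The perturbed version is used later.

\begin{prp}
\label{prp:fixed}
Let $f^0$ be self-limited of type $(d,w)$ and let $\delta\ge1$ be an integer. There is a neighborhood $\mathcal U$ of $f^0$ in $\mathcal P(d,w)$ such that, for each $f\in\mathcal U$, every nonempty irreducible $f$-invariant algebraic set of degree at most $\delta$ contains a zero of $f$.
\end{prp}

\emph{Proof of Theorem~\ref{thm:main}:} Equilibria with equal outputs are indistinguishable, and $D(L_f^jh)(p)=C_pA_p^j$. Together with the Cayley--Hamilton theorem, this gives necessity. For sufficiency, apply Proposition~\ref{prp:fixed} to $f\times f$ and to $f$. By Lemma~\ref{lem:inv}, every component of $\mathcal I$ or $\mathcal R$ contains an equilibrium. Lemma~\ref{lem:red} then applies with $\mathcal X=\CC^n$ and $E$ the set of all equilibria. \hfill$\blacksquare$

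\subsection{Proof of Proposition~\ref{prp:fixed}}

Let $V$ be such an invariant set and $k=\dim V$. An invariant point is an equilibrium, so let $k\ge1$. Suppose that $f$ has no zero on $V$. We rescale so that $V$ is close to a union of coordinate subspaces, derive an identity from the absence of zeros, and show that its terms cannot cancel.

Write $f^0$ as in \eqref{eq:SL}. Fix $0<\eps\le2^{-1-\max d_i}$, to be chosen in Step 4 in terms of $f^0$ and $\delta$ only. Let $\Delta$ be the open unit polydisc of $\CC^n$.

\emph{Step 1: Rescaling.} We claim that there is a neighborhood $\mathcal U$, independent of $V$, with the following property. For $f\in\mathcal U$ there are coordinates $\xi_i=x_i/R_i$, with $R_i\ge1$, in which:
\begin{itemize}
\item[(S1)] The vector field is
\[
F_i=a_i\rho_i\big(\xi_i^{d_i}+e_i(\xi)\big),\qquad\rho_i=R_i^{d_i-1},
\]
with $|e_i|\le\eps$ on $\Delta$, and $\rho_i\ge1/\eps$ whenever $d_i\ge2$.
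\item[(S2)] Each point of $V\cap\Delta$ has at most $k$ coordinates of modulus at least $\eps$.
\item[(S3)] Some point of $V$ has all $|\xi_i|<1/2$.
\end{itemize}

Choose positive weights $v_i$, linearly independent over $\mathbb Q$, and so close to $w_i$ that $f^0$ is also of type $(d,v)$. We take
\[
R_i=\sigma^{w_i}\tau^{v_i},\qquad\sigma,\tau\ge1.
\]
First choose $\sigma$, depending on $V$, so that (S3) holds for $\tau=1$. It then holds for all $\tau\ge1$.

Let $N$ be the number of monomials of degree at most $\delta$, and put $\Lambda=N\eps^{-\delta}$ and $M=2^nN^2$. Let $\kappa>0$ be the least difference between the $v$-weights of two distinct such monomials. Take $\tau_0>1$ with $\tau_0^\kappa>\Lambda^2$.

For each set $K$ of $k+1$ indices, (F2) gives a nonzero polynomial $P_K(x_K)$ of degree at most $\delta$ that vanishes on $V$. Express it in $\xi$, and let $\tau$ run through $\tau_0,\tau_0^2,\dots,\tau_0^M$. The ratio of the moduli of two of its nonzero coefficients changes monotonically, by a factor larger than $\Lambda^2$ at each step. It therefore lies in $[1/\Lambda,\Lambda]$ at most once. Over all $K$ there are fewer than $M$ such pairs of coefficients. Hence, for some $\tau$ in the list, each $P_K$ has a coefficient $c_K$ that exceeds all its other coefficients in modulus by a factor larger than $\Lambda$.

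Fix this $\tau$. Let $\xi\in\Delta$ have $|\xi_i|\ge\eps$ for all $i\in K$. The term of $P_K$ with coefficient $c_K$ has modulus at least $|c_K|\eps^\delta$. The sum of the other terms has modulus less than $N|c_K|/\Lambda=|c_K|\eps^\delta$. Thus $\xi\notin V$, which proves (S2).

A term $cx^\alpha$ of $f_i-a_ix_i^{d_i}$ contributes to $|e_i|$ at most
\[
|c/a_i|\;\sigma^{\langle w,\alpha\rangle-d_iw_i}\;\tau^{\langle v,\alpha\rangle-d_iv_i}.
\]
The factor involving $\sigma$ is at most one. For the terms of $\ell_i$ the exponent of $\tau$ is negative. We may thus take $\tau_0$ so large that these terms contribute at most $\eps/2$ in total, and that $\tau_0^{v_i}\ge1/\eps$ for all $i$. Since $1\le\tau\le\tau_0^M$, the terms of $f-f^0$ contribute at most $\eps/2$ when $\mathcal U$ is small enough. Neither $\tau_0$ nor $\mathcal U$ depends on $V$. This proves (S1) and the claim.

\emph{Step 2: An integral identity.} Let $\chi:\RR\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Put $\chi_i=\chi(|\xi_i|^2)$ and
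\[
\mathbb A=\{\zeta\in\CC:1/2<|\zeta|<1\}.
\]
On the support of $\bar\partial\chi_i$ we have $\xi_i\in\mathbb A$, so $F_i\neq0$ there by (S1). Hence
\[
\gamma_i=\chi_i+\bar\partial\chi_i\wedge\frac{\dd\xi_i}{F_i}
\]
is a smooth form of mixed degree on $\Delta$.

Let $\iota_F$ be contraction with $\sum_iF_i\,\partial/\partial\xi_i$, and put $\nabla=\bar\partial+\iota_F$. This operator satisfies the graded Leibniz rule, and $\nabla^2=0$ because $F$ is holomorphic. We have
\[
\nabla\gamma_i=\bar\partial\chi_i-\bar\partial\chi_i=0.
\]
For any polynomial $\phi(\xi)$, the form $\gamma=\phi\,\gamma_1\wedge\dots\wedge\gamma_n$ therefore satisfies $\nabla\gamma=0$. Its support is compact in $\Delta$.

Where $F\ne0$, set
\[
\omega=\frac{\sum_i\bar F_i\,\dd\xi_i}{\sum_i|F_i|^2},\qquad
\eta=\omega\wedge\sum_{j=0}^n(-\bar\partial\omega)^j.
\]
Then $\nabla\omega=1+\bar\partial\omega$, so $\nabla\bar\partial\omega=0$. Since $(\bar\partial\omega)^{n+1}=0$, it follows that $\nabla\eta=1$. Consequently $\gamma=\nabla(\eta\wedge\gamma)$. Let $\beta_j$ be the part of $\eta\wedge\gamma$ of bidegree $(j,j-1)$. The part of $\gamma$ of bidegree $(k,k)$ is
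\[
\gamma^{(k,k)}=\bar\partial\beta_k+\iota_F\beta_{k+1}.
\]

Restrict this equation to the regular part of $V$. By invariance, $F$ is tangent to $V$, so restriction commutes with $\iota_F$. The forms $\beta_{k+1}$ and $\partial\beta_k$ have holomorphic degree $k+1$ and restrict to zero. Thus $\gamma^{(k,k)}=\dd\beta_k$ on $V\cap\Delta$.

The set $V\cap\operatorname{supp}\gamma$ is compact and contains no zero of $F$. Multiply $\beta_k$ by a cutoff that equals one near this set and has compact support in $\Delta\setminus\{F=0\}$. Then (F3) gives $\int_V\gamma^{(k,k)}=0$, that is,
\begin{equation}
\sum_{|I|=k}\int_{V\cap\Delta}\phi\prod_{j\notin I}\chi_j\bigwedge_{i\in I}\Big(\bar\partial\chi_i\wedge\frac{\dd\xi_i}{F_i}\Big)=0.
\label{eq:res}
\end{equation}

\emph{Step 3: The terms are averages.} The term of \eqref{eq:res} with index $I$ is supported in
\[
V_I=\{\xi\in V\cap\Delta:\xi_i\in\mathbb A\text{ for all }i\in I\}.
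\]
By (S2), on $V_I$ we have $|\xi_j|<\eps$, and hence $\chi_j=1$, for all $j\notin I$. The same bound shows that the projection $V_I\to\mathbb A^k$, $\xi\mapsto\xi_I$, is proper. By (F4) and (F2), it is a branched covering with $m_I\in\{0,\dots,\delta\}$ sheets, where $m_I=0$ exactly when $V_I$ is empty.

Next, with $\mathrm i$ the imaginary unit,
\[
\bar\partial\chi_i\wedge\frac{\dd\xi_i}{F_i}=-2\pi\mathrm i\,\frac{\xi_i}{F_i}\cdot\frac{-\chi'(|\xi_i|^2)}{\pi}\,\frac{\dd\bar\xi_i\wedge\dd\xi_i}{2\mathrm i}.
\]
The last two factors define a probability measure on $\mathbb A$. The product of these measures over $i\in I$ pulls back to a positive measure of mass $m_I$ on $V_I$. Denote the corresponding average by $\langle\cdot\rangle_I$. Then \eqref{eq:res} becomes
\begin{equation}
\sum_{I:\,m_I>0}m_I\Big\langle\phi\prod_{i\in I}\frac{\xi_i}{F_i}\Big\rangle_I=0.
\label{eq:avg}
\end{equation}

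This sum is not empty. By (S3), there are points of $V$ with all $|\xi_i|\le3/4$. Among them take one with the largest number $l$ of coordinates of modulus $3/4$. If $l<k$, freeze these $l$ coordinates. The resulting slice of $V$ has a component of dimension at least $k-l\geq1$ through the point. By (F1), this component contains a path from the point to the outside of $\Delta$. The first time a further coordinate reaches modulus $3/4$, maximality is contradicted. Hence $l\ge k$, and some $V_I$ is nonempty.

\emph{Step 4: No cancellation.} Write $\rho_I=\prod_{i\in I}\rho_i$. Among the sets with $m_I>0$, choose $I_0$ with the smallest $\rho_I$, and put
\[
J=\{i\in I_0:d_i\ge2\},\qquad\phi=\prod_{i\in J}a_i\rho_i\xi_i^{d_i-1}.
\]
Since $\rho_i=1$ when $d_i=1$, we have $\rho_J=\rho_{I_0}\le\rho_I$ for every $I$ in \eqref{eq:avg}. By (S1), on $V_I$,
\begin{equation}
\phi\prod_{i\in I}\frac{\xi_i}{F_i}
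=\frac{\rho_J}{\rho_I}\,
\frac{\prod_{i\in J}a_i\xi_i^{d_i-1}}{\prod_{i\in I}a_i\xi_i^{d_i-1}}\,\big(1+O(\eps)\big).
\label{eq:term}
\end{equation}
Here and below, the implied constants depend only on $f^0$. The denominator is bounded away from zero because $|\xi_i|>1/2$ for $i\in I$. There are three cases.
\begin{itemize}
\item[(i)] Some $j\in J$ is not in $I$. Then $|\xi_j|^{d_j-1}<\eps$, so \eqref{eq:term} is $O(\eps)$.
\item[(ii)] $J\subset I$, and some $i\in I\setminus J$ has $d_i\ge2$. Then $\rho_J/\rho_I\le\eps$, so \eqref{eq:term} is $O(\eps)$.
\item[(iii)] $J\subset I$, and $d_i=1$ for all $i\in I\setminus J$. Then \eqref{eq:term} equals $\prod_{i\in I\setminus J}a_i^{-1}+O(\eps)$.
\end{itemize}
All products in case (iii) are real and have the same sign $(-1)^{k-|J|}$. This case occurs for $I=I_0$. The sum in \eqref{eq:avg} therefore has modulus at least
\[
\min_{L\subset\{1,\dots,n\}}\prod_{i\in L}|a_i|^{-1}-C\,2^n\delta\,\eps,
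\]
with $C$ depending only on $f^0$. Choose $\eps$ so that this number is positive. This contradicts \eqref{eq:avg}. \hfill$\blacksquare$

\begin{rem}
\label{rem:sharp}
Neither the sign condition nor the strict weight inequality can be dropped. The system
\[
\dot x_1=x_1,\quad\dot x_2=-x_2,\quad y=(1-x_1x_2)(x_1+x_2)
\]
satisfies (E1) and (E2), but $y\equiv0$ on the invariant hyperbola $x_1x_2=1$. Next, the system
\[
\dot x_1=x_1(1-x_1-2x_2),\quad\dot x_2=-x_2(1-2x_1-x_2)
\]
is Hamiltonian for $G=x_1x_2(1-x_1-x_2)$. Its equilibria are $(0,0)$, $(1,0)$, $(0,1)$ and $(1/3,1/3)$. There $DG=0$ and $G\in\{0,1/27\}$. The output $y=(G-1/30)\,x$ satisfies (E1) and (E2), but vanishes on a closed orbit.
\end{rem}

\begin{rem}
If all equilibria are real, (E1) and (E2) are also necessary for differential observability on $\RR^n$. In general they are not. For $\dot x=-x-x^3$, the output $x+x^3$ is a diffeomorphism of $\RR$, although it vanishes at all three complex equilibria.
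\end{rem}

\begin{rem}
The test also covers some time-varying inputs. Consider $\dot x=f(x)+Bu$, $y=h(x)$, with $f$ self-limited and (E1), (E2) valid for $u=0$. Then every input $u(t)=\sum_{j=1}^lu_je^{-\lambda_jt}$ with $\lambda_j>0$ distinguishes all states. To see this, append measured states $\dot\zeta_j=-\lambda_j\zeta_j$ of small weight and put $u=\sum_ju_j\zeta_j$. The extended system is self-limited, its equilibria are the points $(p,0)$, and it inherits (E1) and (E2).
\end{rem}

\subsection{Couplings of maximal weight}

The second example of Remark~\ref{rem:sharp} is exceptional within its family.

\begin{thm}
\label{thm:generic}
Let $f_\theta\in\mathcal P(d,w)$ depend polynomially on $\theta\in\CC^s$, and assume that some member $f_{\theta_0}$ is self-limited of type $(d,w)$. Fix $n_y$ and a degree bound $\nu$. For generic $\theta$, the following holds for every output $h$ of degree at most $\nu$: the system is differentially observable on $\CC^n$ if and only if (E1) and (E2) hold.
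\end{thm}

\begin{proof}
Necessity is proved as before. Regard $\theta$ and the coefficients of $h$ as additional variables. By Hilbert's basis theorem, one value of $m$ defines $\mathcal I$ and $\mathcal R$ for all $(\theta,h)$. By (F2), the degrees of their components have a common bound $\delta$.

Apply Proposition~\ref{prp:fixed} with this $\delta$ to $f_{\theta_0}$ and to $f_{\theta_0}\times f_{\theta_0}$. By Lemmas~\ref{lem:inv} and~\ref{lem:red}, the test is sufficient for all $\theta$ in a complex neighborhood of $\theta_0$ and all $h$ of degree at most $\nu$.

Consider the set of $\theta$ for which some such $h$ satisfies (E1) and (E2) while $H_m$ is not an injective immersion. It is constructible and misses that neighborhood. By (F5), it lies in a hypersurface.
\end{proof}

The conclusion is not confined to weak coupling, since generic $\theta$ may be arbitrarily far from $\theta_0$.

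\subsection{Sensor placement}

Draw an edge $j\to i$ if $f_i$ depends on $x_j$, and an edge $j\to y$ if $h$ depends on $x_j$. Call $(f,h)$ \emph{output connected} if every state has a directed path to $y$. We add inflow rates $b_i$ and loss rates $c_i$:
\begin{equation}
\dot x_i=b_i-c_ix_i+f_i(x),\qquad y=h(x).
\label{eq:open}
\end{equation}

\begin{thm}
\label{thm:graph}
Let $f$ be self-limited and $h$ polynomial, both real. If $(f,h)$ is output connected, then \eqref{eq:open} is differentially observable on $\CC^n$ for generic $(b,c)\in\RR^n\times\RR_{\ge0}^n$. Otherwise, for every $(b,c)$, it is observable on no nonempty open subset of $\RR^n$. The same holds for $f=f_\theta$, with $\theta$ generic, in a real family as in Theorem~\ref{thm:generic}.
\end{thm}

\begin{proof}
States without a path to $y$ enter neither $h$ nor the equations of the remaining states. Changing them leaves the output unchanged, which gives the negative statement.

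Assume output connectedness. Every nonempty set $J$ of states has an outgoing edge. So there is a polynomial $\psi_J$ that depends on some $x_j$ with $j\in J$, and is either a component of $h$ or an $f_i$ with $i\notin J$. We show that the $(b,c)\in\CC^{2n}$ that violate the test lie in an algebraic set of dimension at most $2n-1$.

Suppose that (E1) fails at equilibria $p\ne q$, and let $J=\{i:p_i\ne q_i\}$. Then $\psi_J(p)=\psi_J(q)$. This is a nontrivial equation for $(p,q_J)$, and its solutions have dimension at most $n+|J|-1$. The equilibrium equations give
\[
c_i=\frac{f_i(p)-f_i(q)}{p_i-q_i}\quad(i\in J),
\]
and $b_i=c_ip_i-f_i(p)$ for all $i$. Only the $n-|J|$ other rates $c_i$ remain free. The total dimension is at most $2n-1$.

Suppose that (E2) fails at $p$. By the Hautus test, there are $v\ne0$ and $\lambda\in\CC$ with
\[
(Df(p)-\operatorname{diag}c)v=\lambda v,\qquad Dh(p)v=0.
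\]
Let $J$ be the support of $v$. Then $D\psi_J(p)v=0$. This is a nontrivial equation for $(p,[v])\in\CC^n\times\mathbb P^{|J|-1}$, and its solutions have dimension at most $n+|J|-2$. For $i\in J$ we have $c_i=(Df(p)v)_i/v_i-\lambda$, and $b$ is determined as before. Adding $\lambda$ and the $n-|J|$ other rates again gives dimension at most $2n-1$.

There are finitely many sets $J$, so (E1) and (E2) hold for generic $(b,c)$. This count is valid for any polynomial $f$. If $f$ is self-limited and $c\ge0$, then \eqref{eq:open} is self-limited and Theorem~\ref{thm:main} applies. For a family $f_\theta$, apply Theorem~\ref{thm:generic} with parameters $(\theta,b,c)$ and base point $(\theta_0,0,0)$. For generic $\theta$, the exceptional polynomial does not vanish identically in $(b,c)$.
\end{proof}

In particular, consider a mass action network with at most bimolecular reactions that include $\emptyset\to X_i$, $X_i\to\emptyset$ and $2X_i\to\emptyset$ for every species. For generic rate constants, the graphical criterion of \cite{LSB} is necessary and sufficient for its global observability.

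\subsection{Lotka--Volterra communities}

Consider
\begin{equation}
\dot x_i=x_i\Big(r_i+\sum_ja_{ij}x_j\Big),\qquad y=h(x).
\label{eq:LV}
\end{equation}
The parameters are the $r_i$, all $a_{ii}$, and the $a_{ij}$ for the edges $j\to i$ of a given graph. The other entries of $A=(a_{ij})$ are zero. Here (E1) may fail for a harmless reason: a measured species is absent at several equilibria. The relevant state space is $\mathbb T=(\CC\setminus\{0\})^n$, which contains the positive orthant. On it, the single equilibrium $x^*=-A^{-1}r$ decides. It need be neither positive nor stable.

\begin{thm}
\label{thm:LV}
Fix the graph, $n_y$ and $\nu$. For generic $(r,A)$ and every $h$ of degree at most $\nu$, system \eqref{eq:LV} is differentially observable on $\mathbb T$ if and only if Kalman's condition holds at $x^*$. For a fixed $h$, this happens for generic $(r,A)$ if and only if every species has a path to the output.
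\end{thm}

\begin{proof}
We first prove a claim. For given $\delta$ and complex $(r,A)$ near $(\mathbf 1,-I)$, every irreducible invariant set $V$ of degree at most $\delta$ that meets $\mathbb T$ contains $x^*$.

For $J\subset\{1,\dots,n\}$, let $B_J$ be the open polydisc of radius $1/4$ around the indicator vector of $J$. For parameters near $(\mathbf 1,-I)$, the equilibrium with support $J$ equals $-A_{JJ}^{-1}r_J$ on $J$ and lies in $B_J$. By Proposition~\ref{prp:fixed} and (F1), $V\cap\mathbb T$ meets some $B_J$. Choose such a $J$ that is maximal, and follow a point of $V\cap\mathbb T\cap B_J$ in real time.

For the uncoupled system $\dot x_i=x_i(1-x_i)$ on $\bar B_J$, the derivative of $\log|x_j-1|$ is at most $-3/4$ on each face $|x_j-1|=1/4$ with $j\in J$. The derivative of $\log|x_i|$ is at least $3/4$ for $i\notin J$. For nearby parameters, the same bounds hold with $1/2$ in place of $3/4$. If $J\ne\{1,\dots,n\}$, the solution therefore reaches the compact set
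\[
S_J=\{x\in\bar B_J:|x_i|=1/4\text{ for some }i\notin J\}.
\]

A point $x\in S_J$ has support $J'\supsetneq J$. The uncoupled solution from $x$ has components $x_ie^t/(1-x_i+x_ie^t)$. Continue it to a large real time along a complex path that avoids its poles. It ends in $B_{J'}$. By continuous dependence, the same path leads into $B_{J'}$ for nearby initial states and parameters. Finitely many such neighborhoods cover $S_J$, so one parameter neighborhood works for all $J$ and all points of $S_J$. Both $V$ and $\mathbb T$ are preserved along these paths. This contradicts the maximality of $J$.

Hence $J=\{1,\dots,n\}$. The convex set $\bar B_J$ is then forward invariant. On it, the Hermitian part of the Jacobian is at most $-I/2$ for the uncoupled system, and at most $-I/4$ nearby. The solution thus converges to $x^*$. Since $V$ is closed, the claim follows.

Two copies of \eqref{eq:LV} form a Lotka--Volterra system, so the claim applies to them too. Choose $\delta$ as in the proof of Theorem~\ref{thm:generic}. Lemma~\ref{lem:red}, with $\mathcal X=\mathbb T$ and $E=\{x^*\}$, shows that Kalman's condition is sufficient for parameters near $(\mathbf 1,-I)$. As in that proof, (F5) extends this to generic parameters. It is necessary because generically $x^*\in\mathbb T$.

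Now fix $h$. The path condition is necessary as in Theorem~\ref{thm:graph}. Assume that it holds. Choose $p\in\mathbb T$ at which none of the nonzero polynomials $\partial h_l/\partial x_j$ vanishes. Put $a_{ij}=1$ on the edges with $i\neq j$, and $r=-Ap$. The Jacobian at $p$ is $\operatorname{diag}(p)A$.

An unobservable eigenvector $v$ with support $J$ satisfies a nontrivial linear equation, given by an edge leaving $J$, that does not involve the diagonal of $A$. Together with its eigenvalue, $[v]$ therefore ranges over a set of dimension at most $|J|-1$. These data determine $a_{ii}$ for $i\in J$. So a generic diagonal gives an observable pair and $\det A\ne0$. The Kalman matrix at $x^*$ is rational in $(r,A)$ and has full rank at one parameter value. Hence it has full rank generically.
\end{proof}

\subsection{The insect model}

In \cite{TMS}, global observability of \eqref{eq:farm}--\eqref{eq:larva} is obtained under the condition $k_7\ge(1-2k_3/k_1)k_6$. The test removes this condition and explains its threshold.

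\begin{cor}
For all positive parameters, the model \eqref{eq:farm}--\eqref{eq:larva} is globally instantaneously observable for every input. The pair \eqref{eq:larva} is differentially observable on $\RR$ if and only if $k_7\neq(1-2k_3/k_1)k_6$.
\end{cor}

\begin{proof}
The equilibria are $0$ and $\bar x=k_2(1-k_3/k_1)$. Since $h(0)=0$ and $h(\bar x)=(k_7+k_6k_3/k_1)\bar x$, condition (E1) always holds. Moreover,
\[
h'(0)=k_6+k_7>0,\qquad h'(\bar x)=k_7-(1-2k_3/k_1)k_6.
\]
Theorem~\ref{thm:main} gives the second statement. If $h'(\bar x)=0$, then $h(\bar x)-h(x)=(k_6/k_2)(x-\bar x)^2$ and
\[
L_fh(x)=\frac{2k_1}{k_2}\,x\,\big(h(\bar x)-h(x)\big).
\]
So $H_2$ is still injective, although it loses rank at $\bar x$.
\end{proof}

For $n$ coupled units \eqref{eq:units} with a single polynomial output, such as their total heat, Theorem~\ref{thm:main} requires checking at most $2^n$ equilibria, whatever the exchange matrix is.

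\section{Conclusion}
\label{sec:concl}

For self-limited polynomial systems with polynomial outputs, observability on the complex state space is decided in arbitrarily small neighborhoods of the equilibria. Separation of the equilibria and Kalman's condition at each of them characterize differential observability on $\CC^n$ and guarantee it on $\RR^n$. Under the stated genericity assumptions, the method covers couplings of maximal weight and reduces sensor placement to a path condition in a graph.

The results assume known parameters. They give neither the smallest number of output derivatives nor an explicit equation for the exceptional parameters in Theorems~\ref{thm:generic}--\ref{thm:LV}. Whether Theorem~\ref{thm:graph} holds for all polynomial systems, without self-limitation, is left open.

\end{document}
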